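\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{The Trade-off between Oracle Accuracy and Oracle Calls\\ in Inexact Direct Search for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilevel problems with $n$ upper-level variables and a Lipschitz true objective, whose values are known up to a fixed error $\eta$ because the lower level is solved inexactly. Diouane, Kungurtsev, Rinaldi and Zeffiro proved that direct search converges to a $(\delta,\epsilon)$-Goldstein stationary point when $\tau=\eta/(\delta\epsilon)<1/4$, with no bound on the number of oracle calls. We determine how this number depends on the error. For every $\tau<1/2$ we give a randomized direct-search scheme that terminates at such a point with high probability. For $\tau$ bounded away from $1/2$, it uses $\exp(\mathcal{O}(n\tau^2))$ calls up to a polynomial factor, and every algorithm needs $\exp(\Omega(n\tau^2))$ calls. At high accuracy and in high dimension, we show that the optimal exponent is $(1+o(1))n\tau^2/2$. For $\tau>1/2$, no number of calls suffices in general.
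\end{abstract}

\section{Introduction}

Bilevel optimization (BO) models hierarchical decisions, such as the choice of the hyperparameters of a learning algorithm. We consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^{n}}\ F(x):=f(x,y(x)),\qquad\text{where}\qquad \{y(x)\}=\arg\min_{z\in Z}g(x,z),\quad Z\subset\R^{n_y},
\end{equation}
in the derivative-free setting of Diouane, Kungurtsev, Rinaldi and Zeffiro~\cite{DKRZ}. The lower level is accessed only through an oracle that returns a point within a fixed distance $\varepsilon$ of $y(x)$. When $f$ is $L_f$-Lipschitz in $y$, each call thus gives the true objective $F$ up to an error $\eta=L_f\varepsilon$. This error is arbitrary, and it cannot be reduced by repeating the call.

Since $F$ may be nonsmooth and nonconvex, the goal is a $(\delta,\epsilon)$-Goldstein stationary point. This is a point at which some convex combination of subgradients, taken within distance $\delta$, has norm at most $\epsilon$. We ask which pairs $(\delta,\epsilon)$ can be reached, and with how many oracle calls. The answer depends on the relative error
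\[
\tau:=\frac{L_f\varepsilon}{\delta\epsilon}.
\]

\subsection{Previous Work}

The main nonsmooth results of~\cite[Theorems 3.1 and 4.1]{DKRZ} concern direct search with a dense sequence of poll directions. They give $(\delta,\epsilon)$-Goldstein stationarity of the limit point for
\begin{equation}\label{eq:old}
\epsilon=\frac{4L_f\varepsilon}{\delta}+c\,\delta ,
\end{equation}
where $c$ is the sufficient decrease coefficient, and $c=0$ for the mesh based scheme. They therefore cover $\tau\le1/4$, and they are asymptotic. Constrained problems are treated in~\cite{CLL,PRSV}. For nonsmooth direct search with errors that vanish with the stepsize, Palmieri, Rinaldi and Shashaani~\cite{PRS} bound the expected number of tested points. Their bound contains a factor $\epsilon^{1-n}$.

A second line of work uses randomized smoothing~\cite{LZJ}, also with inexact oracles~\cite{CXZ,PK}. In the absence of systematic errors, the method of Kornowski and Shamir~\cite{KS} needs $\mathcal{O}(n\delta^{-1}\epsilon^{-3})$ evaluations. An error $\eta$, however, can bias the underlying gradient estimator by an amount of order $\sqrt n\,\eta/\delta$ (see, e.g.,~\cite{DTTG,PPTG}). Guarantees based on this estimator thus require $\tau=\mathcal{O}(n^{-1/2})$, whatever the budget. Deterministic methods need exponentially many calls even with an exact oracle~\cite{DY}.

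The largest tolerable error has been studied for other goals. For convex minimization, Risteski and Li~\cite{RL} found it for polynomial budgets, up to logarithmic factors. Pasechnyuk-Vilensky et al.~\cite{PPTG} made the dependence on the budget $N$ explicit in the impossibility results, leaving a gap of order $\sqrt{\ln N}$ to their algorithms. For second-order stationary points of smooth functions, Jin et al.~\cite{JLGJ} treated polynomial and unlimited budgets. We know of no algorithm for Goldstein stationarity that interpolates between $\tau\approx n^{-1/2}$ and $\tau\approx1$.

\subsection{Contributions}

Let $L$ be the Lipschitz constant of $F$, let $D$ bound the initial gap as in~\eqref{eq:notation} below, and let $P=nDL^2/(\delta\epsilon^3)$ be the complexity obtained in~\cite{KS}. Our results are the following.
\begin{itemize}
\item We give a direct-search scheme with an explicit bound on the number of calls for every $\tau<1/2$ (Theorem~\ref{th:main}). It uses $\tilde{\mathcal{O}}(P)$ calls for $\tau\le(n\ln P)^{-1/2}$, and polynomially many for $\tau=\mathcal{O}(\sqrt{(\ln P)/n})$, as long as $\tau$ stays away from $1/2$. At the accuracy~\eqref{eq:old}, the leading exponential factor is $1.16^n$, with a base that does not depend on $\epsilon$.
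\item We prove a lower bound for all randomized algorithms whose exponent has the same order (Theorem~\ref{th:lower}). Hence, for budgets $N$ above a fixed polynomial in $P$, the optimal replacement for~\eqref{eq:old} is
\begin{equation}\label{eq:new}
\epsilon=\Theta\left(\frac{L_f\varepsilon}{\delta}\sqrt{1+\frac{n}{\ln N}}\right).
\end{equation}
\item We find the exact constant when $L/\epsilon\to\infty$ and $\ln P\ll\ln N\ll n(\epsilon/L)^4$ (Corollary~\ref{cor:sharp}). In this regime the optimal relation is
\[
\epsilon=(1+o(1))\,\frac{L_f\varepsilon}{\delta}\sqrt{\frac{n}{2\ln N}} .
\]
\item We show that, with an unlimited budget, the optimal absolute constant in place of the $4$ in~\eqref{eq:old} is $2$ (Theorem~\ref{th:half}).
\end{itemize}
All bounds count oracle calls, that is, lower-level solves. The scheme needs upper bounds on $L$, $D$ and $\eta$. It also stores a weight for each point of a net of the unit sphere, so its arithmetic cost is exponential in $n$.

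\section{Background and Preliminaries}

Throughout the paper we make the assumptions of~\cite[Theorem 3.1]{DKRZ}.

\begin{assumption}\label{as:oracle}
For each $x$, the lower level has exactly one solution $y(x)$, and the oracle returns a point $\tilde y(x)$ with $\|\tilde y(x)-y(x)\|\le\varepsilon$.
\end{assumption}

\begin{assumption}\label{as:f}
We have $f\ge\flow$, and $f(x,\cdot)$ is $L_f$-Lipschitz for each $x$.
\end{assumption}

\begin{assumption}\label{as:F}
The true objective $F$ is $L$-Lipschitz.
\end{assumption}

The observed objective $\tilde F(x)=f(x,\tilde y(x))$ then satisfies
\[
|\tilde F-F|\le\eta:=L_f\varepsilon,\qquad \tilde F\ge\flow .
\]
We take $\tilde F$ to be Borel measurable. This can be arranged, with an arbitrarily small increase of $\eta$, by rounding the queries to a fine grid.

Let $B_r(x)$ be the closed ball of radius $r$ around $x$, and let $\partial F$ be the Clarke subdifferential. The Goldstein subdifferential~\cite{Gol} is the compact convex set
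\[
\partial_\delta F(x)=\operatorname{conv}\bigcup_{u\in B_\delta(x)}\partial F(u).
\]
The point $x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary}, or simply \emph{stationary}, if this set contains a vector of norm at most $\epsilon$. We fix $\delta>0$, $\epsilon\in(0,L]$, a starting point $x_0$, and numbers
\begin{equation}\label{eq:notation}
\kappa=\frac L\epsilon,\qquad D\ge F(x_0)-\flow+2L\delta,\qquad P=\frac{nDL^2}{\delta\epsilon^3}\ge 2n\kappa^3 .
\end{equation}

We need two standard facts. The first is Goldstein's descent inequality.

\begin{lemma}\label{l:gold}
If $x$ is not stationary, there is a unit vector $v^*$ such that
\[
F(u+\ell v)-F(u)>\ell\,(\epsilon-L\|v-v^*\|)
\]
whenever $\|v\|=1$, $\ell>0$, and both $u$ and $u+\ell v$ lie in $B_\delta(x)$.
\end{lemma}
\begin{proof}
Let $v^*$ be the direction of the minimum norm element of $\partial_\delta F(x)$. Every $\xi\in\partial_\delta F(x)$ satisfies $\xi^\top v^*>\epsilon$ and $\|\xi\|\le L$. By Lebourg's mean value theorem, $F(u+\ell v)-F(u)=\ell\,\xi^\top v$ for one such $\xi$.
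\end{proof}

\begin{remark}
The limit point in~\cite[Theorem 3.1]{DKRZ} satisfies $F(\bar x)\le F(\bar x+d)+2\eta+c\delta^2/2$ for $\|d\|=\delta$. Lemma~\ref{l:gold} therefore already lowers the constant in~\eqref{eq:old} to $2$. What we add on this point is a bound on the cost, and a proof that $2$ is optimal.
\end{remark}

The second fact is concentration of measure in a ball.

\begin{lemma}\label{l:conc}
Let $u,u'$ be independent and uniform in a ball of radius $r$ in $\R^n$, let $\phi$ be $1$-Lipschitz, and let $\omega>0$. Then
\[
\Prob\big(\phi(u)-\E\phi(u)>r\omega\big)\le e^{-n\omega^2/2},\qquad
\Prob\big(|\phi(u)-\phi(u')|>2r\omega\big)\le2e^{-n\omega^2}.
\]
\end{lemma}
\begin{proof}
The unit sphere of $\R^{n+2}$ has Ricci curvature $n$, so a $1$-Lipschitz function $\psi$ on it satisfies $\E e^{\lambda(\psi-\E\psi)}\le e^{\lambda^2/(2n)}$ for all $\lambda\in\R$~\cite[Section 2.3]{Led}. The first $n$ coordinates of a uniform point of this sphere are uniform in the unit ball. Both claims follow by scaling and Chernoff's bound.
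\end{proof}

\subsection{Algorithm}

The error changes a difference quotient over a segment of length $\ell$ by up to $2\eta/\ell$. A slope $\epsilon$ is thus visible on segments slightly longer than $2\tau\delta$. The difficulty is that there are too many directions to try one at a time.

We get around this by averaging $\tilde F$ over balls of radius $\rho$. After a shift of length $b$ in \emph{any} direction, most of such a ball still lies within distance about $\sqrt{\rho^2+b^2}$ of the original center. One sample from this slightly larger ball therefore carries information on all directions at once. The price is the ratio $W$ of the two volumes.

The search step of our scheme uses such samples to learn a distribution of poll directions. Finding Goldstein descent directions by online learning is an idea of Cutkosky, Mehta and Orabona~\cite{CMO}, who use linear losses. Our scores are nonlinear in the direction. They are importance weighted, as in bandit algorithms~\cite{ACFS,BLE}, and we process them with the multiplicative update of~\cite{CMS}. Direct search on a smoothed version of a noisy objective appears in~\cite{AILT}.

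\paragraph{Parameters.}
Choose a slack $\theta\in(0,1/2]$, a relative shift $s\in(0,1)$ and a failure probability $p\in(0,1/2]$. Set
\[
R=(1-\theta)\delta,\qquad b=sR,\qquad \ell=a+b,
\]
where $a=0$ in the \emph{one-sided} variant and $a=b$ in the \emph{centered} variant. We call the choice \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{array}{ll}
2\tau\le(1-\theta)^2s & \text{(one-sided variant)},\\[2pt]
\tau\le(1-\theta)^2s\quad\text{and}\quad s\le\theta^3/(36\kappa)^2\quad & \text{(centered variant)}.
\end{array}
\end{equation}
Let $V$ be a $\theta/(12\kappa)$-net of the unit sphere with $|V|\le(36\kappa/\theta)^n$, which exists by the usual volume argument. The remaining parameters are
\begin{gather*}
\gamma=\frac{\theta\ell\epsilon}{12},\qquad
J=\Big\lfloor\frac{\theta\delta+b}{\ell}\Big\rfloor,\qquad
\Lambda=\ln\frac{400\kappa}{\theta s},\qquad
h=\sqrt{\frac{2\Lambda}{n}},\qquad
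\sigma=\frac{s}{\sqrt{1-s^2}},\\
\rho=R\sqrt{1-s^2}\,e^{-\sigma h},\qquad
W=\Big(\frac R\rho\Big)^n,\qquad
H=5L\delta(s+h),\qquad
\beta=\frac{\gamma}{4WH^2},\\
K=\Big\lceil\frac{2D}{J\gamma}\ln\frac{2e}{p}\Big\rceil,\quad
p'=\frac p{6K},\quad
T=\Big\lceil\frac{\ln(|V|/p')}{\beta\gamma}\Big\rceil,\quad
m=\Big\lceil8\Big(\frac{L\delta}{J\gamma}\Big)^2\ln\frac2{p'}\Big\rceil .
\end{gather*}

\paragraph{Scores.}
Let $\zeta$ be uniform in $B_\rho(0)$, and define
\[
G(x)=\E\,\tilde F(x+\zeta),\qquad \Gamma(c,v)=G(c+av)-G(c-bv).
\]
Let $[\,\cdot\,]_H$ denote the projection onto $[-H,H]$. To \emph{draw scores at a point $c$}, we take $u,u'$ independent and uniform in $B_R(c)$ and set, for all $v\in V$,
\begin{equation}\label{eq:score}
r(v)=W\,\big[\tilde F(u)-\tilde F(u')\big]_H\,\Big(\one\{u\in B_\rho(c+av)\}-\one\{u\in B_\rho(c-bv)\}\Big).
\end{equation}
This takes two oracle calls, and $r(v)$ serves as an estimate of $\Gamma(c,v)$.

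\paragraph{Paths.}
Let $\pi$ be a distribution on $V$ with mean $\bar v$. To \emph{draw a path from $(x,\pi)$}, we take $v_1,\dots,v_J$ independently from $\pi$ and set
\begin{equation}\label{eq:path}
z_j=x-aJ\bar v-b\sum_{i\le j}v_i+a\sum_{i>j}v_i,\qquad j=0,\dots,J.
\end{equation}
The \emph{endpoint} of the path is $z_J$. Its \emph{center} is $c=z_j+bv_j$, for an independent uniform index $j\in\{1,\dots,J\}$. No oracle call is involved.

The centered variant covers a segment of length $\ell$ with shifts half as long, which divides the exponent by four. A large centered difference does not by itself give descent from $x$. The path~\eqref{eq:path} is built so that such differences telescope in expectation.

\begin{algorithm}[ht]
\caption{Inexact direct search with learned poll directions}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Take $x_0$, $p$, and an admissible variant and pair $(\theta,s)$.
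\FOR{$k=0,\dots,K-1$}
\STATE \textbf{Search step.} Set $w_0(v)=1/|V|$ for $v\in V$. Write $S_t=\sum_v w_t(v)$ and $\pi_t=w_t/S_t$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a path from $(x_k,\pi_t)$, and draw scores $r_t$ at its center.
\STATE Set $w_{t+1}(v)=w_t(v)\,(1+\beta r_t(v))$ for all $v\in V$.
\ENDFOR
\STATE \textbf{Stopping test.} If $S_T<e^{7\beta\gamma T}$, stop and return $x_k$.
\STATE \textbf{Poll step.} Pick $t$ uniformly in $\{0,\dots,T-1\}$. Let $x_k^+$ be the endpoint of a new path from $(x_k,\pi_t)$. Draw $\zeta_1,\dots,\zeta_m$ independently and uniformly in $B_\rho(0)$.
\IF{$\frac1m\sum_{i=1}^m\big(\tilde F(x_k+\zeta_i)-\tilde F(x_k^++\zeta_i)\big)>2J\gamma$}
\STATE Set $x_{k+1}=x_k^+$ (successful iteration).
\ELSE
\STATE Set $x_{k+1}=x_k$ (unsuccessful iteration).
\ENDIF
\ENDFOR
\STATE Return $x_K$.
\end{algorithmic}
\end{algorithm}

\section{Upper bounds}

In this section we analyze both variants of Algorithm~\ref{alg} together. We first study one search step, and then the whole run. The parameters are assumed admissible. With $q=e^{-\Lambda}$, the definitions give
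\begin{equation}\label{eq:basic}
2\eta\le\ell\epsilon-12\gamma,\qquad
\frac{\theta\delta}2\le J\ell\le\theta\delta+b\le\delta,\qquad
16L\delta q\le\frac{\theta s\delta\epsilon}{24}\le\gamma .
\end{equation}
The first inequality restates the condition on $\tau$ in~\eqref{eq:adm}. The second chain uses $J\ell>\theta\delta-a$ and $a\le\theta\delta/2$, and the third uses $\ell\ge s\delta/2$. In particular, $J\ge1$, $\ell\le\delta$ and $2\eta\le L\delta$. We also have
\begin{equation}\label{eq:lip}
\max\big\{|\tilde F(x)-\tilde F(x')|,\ |G(x)-G(x')|\big\}\le L\|x-x'\|+2\eta ,
\end{equation}
and, since $(1-s^2)^{-1}=1+\sigma^2$,
\begin{equation}\label{eq:W}
W=(1-s^2)^{-n/2}\,e^{\sigma\sqrt{2n\Lambda}}\le\exp\Big(\frac{n\sigma^2}2+\sigma\sqrt{2n\Lambda}\Big).
\end{equation}

\subsection{Search step}

We begin with the geometric fact behind the scores.

\begin{lemma}\label{l:shift}
If $\|d\|\le b$ and $\zeta$ is uniform in $B_\rho(0)$, then $\Prob(\|d+\zeta\|>R)\le q$.
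\end{lemma}
\begin{proof}
By Lemma~\ref{l:conc}, we have $d^\top\zeta\le b\rho h$ with probability at least $1-e^{-nh^2/2}=1-q$. On this event, since $b=\sigma R\sqrt{1-s^2}$,
\[
\|d+\zeta\|^2\le b^2+\rho^2+2b\rho h
=R^2s^2+R^2(1-s^2)\big(e^{-2\sigma h}+2\sigma h\,e^{-\sigma h}\big)\le R^2 .
\]
The last step uses $2\omega\le e^{\omega}-e^{-\omega}$ for $\omega=\sigma h$.
\end{proof}

Next we show that the scores are nearly unbiased, and that their second moment is linear in $W$.

\begin{lemma}\label{l:score}
For every $c\in\R^n$ and $v\in V$, the score~\eqref{eq:score} satisfies
\[
|\beta r(v)|\le\tfrac12,\qquad \E\,r(v)^2\le2WH^2,\qquad |\E\,r(v)-\Gamma(c,v)|\le\gamma .
\]
\end{lemma}
\begin{proof}
We have $|r(v)|\le WH$ and $\gamma\le H$, which gives the first claim. The second follows because $u$ falls in a given ball of radius $\rho$ with probability at most $1/W$.

For the third claim, we first bound the probability that the projection is active. Since $2\eta\le\ell\epsilon\le2sL\delta$ and $\min\{1,\sigma\}\le\sqrt2\,s$,
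\[
H-2\eta\ge3L\delta(s+h)\ge2LR\min\{1,\sigma+h\}.
\]
If $\sigma+h\ge1$, the projection is never active, because $|F(u)-F(u')|\le2LR$. Otherwise we apply Lemma~\ref{l:conc} to $F/L$. As $\ln(W/q)\le n(\sigma+h)^2/2$ by~\eqref{eq:W}, in both cases
\begin{equation}\label{eq:clip}
\Prob\big(|\tilde F(u)-\tilde F(u')|>H\big)\le2e^{-n(\sigma+h)^2}\le2(q/W)^2\le q/W .
\end{equation}

Now fix $d$ with $\|d\|\le b$, and let $X=\tilde F(c+d+\zeta)-\tilde F(u')$, with $\zeta$ independent of $u'$. On $B_R(c)\cap B_\rho(c+d)$, the density of $c+d+\zeta$ is $W$ times that of $u$. Hence
\begin{equation}\label{eq:change}
\E\Big(W\big[\tilde F(u)-\tilde F(u')\big]_H\one\{u\in B_\rho(c+d)\}\Big)
=\E\big([X]_H\,\one\{\|d+\zeta\|\le R\}\big).
\end{equation}
The integrand on the right equals $X$ except on two events. The first is $\|d+\zeta\|>R$, which has probability at most $q$ by Lemma~\ref{l:shift}. The second is that $\|d+\zeta\|\le R$ and $|X|>H$. By the same comparison of densities and~\eqref{eq:clip}, it has probability at most $W\cdot q/W=q$.

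On these events the integrand differs from $X$ by at most $|X|\le L(b+\rho+R)+2\eta\le4L\delta$. So~\eqref{eq:change} is within $8L\delta q\le\gamma/2$ of $\E X=G(c+d)-\E\tilde F(u')$. It remains to subtract the cases $d=av$ and $d=-bv$.
\end{proof}

At a nonstationary point, one direction is good for all nearby centers.

\begin{lemma}\label{l:good}
If $x$ is not stationary, there is $v\in V$ such that $\Gamma(c,v)\ge10\gamma$ for every $c\in B_{\theta\delta}(x)$.
\end{lemma}
\begin{proof}
Take $v\in V$ within distance $\theta/(12\kappa)$ of the vector $v^*$ of Lemma~\ref{l:gold}. By Lemma~\ref{l:shift}, with probability at least $1-2q$, both $c+av+\zeta$ and $c-bv+\zeta$ lie in $B_R(c)\subset B_\delta(x)$. In that case
\[
F(c+av+\zeta)-F(c-bv+\zeta)\ge\ell\epsilon-\gamma .
\]
In any case this difference is at least $-L\ell\ge\ell\epsilon-\gamma-2L\ell$. Its mean is therefore at least $\ell\epsilon-\gamma-4qL\ell\ge\ell\epsilon-2\gamma$. Replacing $F$ by $\tilde F$ costs at most $2\eta$, and $\ell\epsilon-2\gamma-2\eta\ge10\gamma$ by~\eqref{eq:basic}.
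\end{proof}

We now relate the differences $\Gamma$ to descent from $x$.

\begin{lemma}\label{l:path}
Draw a path from $(x,\pi)$, and let $\Psi(\pi)=\E[G(x)-G(z_J)]$. Then $\|c-x\|\le\theta\delta$, $\|z_J-x\|\le\delta$, and
\[
\E\sum_{v\in V}\pi(v)\,\Gamma(c,v)\le\frac{\Psi(\pi)}J+\gamma .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:path},
\[
c=x-aJ\bar v-b\sum_{i<j}v_i+a\sum_{i>j}v_i .
\]
Thus $\|c-x\|\le aJ+b(J-1)=J\ell-b\le\theta\delta$. Likewise $\|z_J-x\|\le J\ell\le\delta$.

Given $j$, the center $c$ is independent of $v_j$. Moreover, $c+av_j=z_{j-1}$ and $c-bv_j=z_j$. Therefore
\[
\E\sum_v\pi(v)\Gamma(c,v)=\E\,\Gamma(c,v_j)=\frac1J\,\E[G(z_0)-G(z_J)],
\]
and it suffices to prove that $\E G(z_0)\le G(x)+J\gamma$.

In the one-sided variant, $z_0=x$. In the centered variant, $z_0-x=b\sum_i(v_i-\bar v)$, so $\E\|z_0-x\|\le b\sqrt J$. Using~\eqref{eq:lip} and $2\eta\le2bL$, we get $\E G(z_0)-G(x)\le3bL\sqrt J$. By~\eqref{eq:basic} and~\eqref{eq:adm}, $J\ge\theta/(4s)\ge(18\kappa/\theta)^2$. Hence $3bL\sqrt J\le J\theta b\epsilon/6=J\gamma$.
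\end{proof}

The last lemma says that a search step either detects stationarity or produces a poll point with a large expected decrease.

\begin{lemma}\label{l:search}
Consider a search step at a point $x$, and let $\bar\Psi=\frac1T\sum_{t<T}\Psi(\pi_t)$.
\begin{enumerate}
\item If $x$ is not stationary, then $\Prob(S_T<e^{7\beta\gamma T})\le p'$.
\item For every $x$, $\Prob(S_T\ge e^{7\beta\gamma T}\text{ and }\bar\Psi<4J\gamma)\le p'$.
\end{enumerate}
\end{lemma}
\begin{proof}
All weights are positive by Lemma~\ref{l:score}. Let $\E_t$ denote the expectation given the rounds before $t$.

1. Take $v$ from Lemma~\ref{l:good}. All centers lie in $B_{\theta\delta}(x)$, so $\E_tr_t(v)\ge9\gamma$ by Lemma~\ref{l:score}. Since $(1+\omega)^{-1}\le1-\omega+2\omega^2$ for $\omega\ge-1/2$,
\[
\E_t\frac1{1+\beta r_t(v)}\le1-9\beta\gamma+4\beta^2WH^2=1-8\beta\gamma .
\]
Thus $\E[1/S_T]\le\E[1/w_T(v)]\le|V|e^{-8\beta\gamma T}$. By Markov's inequality, the probability in question is at most $|V|e^{-\beta\gamma T}\le p'$.

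2. We have $S_{t+1}=S_t\big(1+\beta\sum_v\pi_t(v)r_t(v)\big)$. Lemmas~\ref{l:score} and~\ref{l:path} give
\[
\E_tS_{t+1}\le S_t\exp\big(\beta(\Psi(\pi_t)/J+2\gamma)\big).
\]
Since $S_0=1$ and $\pi_t$ is determined by the earlier rounds, the positive variable $S_T\exp(-\beta T(\bar\Psi/J+2\gamma))$ has mean at most $1$. On the event in question it exceeds $e^{\beta\gamma T}\ge1/p'$, and Markov's inequality applies again.
\end{proof}

\subsection{Convergence and complexity}

The main result now follows by summing the decreases of $G$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:oracle}, \ref{as:f} and~\ref{as:F} hold, and let the parameters satisfy~\eqref{eq:adm}, which is possible for every $\tau<1/2$. With probability at least $1-p$, Algorithm~\ref{alg} stops at the stopping test and returns a $(\delta,\epsilon)$-Goldstein stationary point of $F$. The number of oracle calls is always at most
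\begin{equation}\label{eq:cost}
\frac{C\mathcal{L}^3}{\theta^6}\,\big(n+s^{-2}\big)\,\frac{DL^2}{\delta\epsilon^3}\;(1-s^2)^{-n/2}\,e^{\sigma\sqrt{2n\Lambda}},
\qquad \mathcal{L}=\ln\frac{D}{\theta sp\,\delta\epsilon},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\mathcal{F}_k$ be the history up to the end of the search step of iteration $k$. If that iteration reaches the poll step, let $d_k=G(x_k)-G(x_k^+)$. Then $\E[d_k\mid\mathcal{F}_k]$ is the quantity $\bar\Psi$ of Lemma~\ref{l:search}. Call iteration $k$ \emph{bad} if it is executed and one of the following happens:
\begin{itemize}
\item the algorithm stops and $x_k$ is not stationary;
\item the algorithm does not stop and $\E[d_k\mid\mathcal{F}_k]<4J\gamma$;
\item the average computed in the poll step differs from $d_k$ by more than $J\gamma$.
\end{itemize}
The first two events have probability at most $p'$ each, by Lemma~\ref{l:search}. Given $x_k$ and $x_k^+$, the terms of the average are independent, have mean $d_k$, and lie in $[-2L\delta,2L\delta]$ by~\eqref{eq:lip}. By Hoeffding's inequality, the third event has probability at most $2\exp(-m(J\gamma)^2/(8L^2\delta^2))\le p'$. So a bad iteration occurs with probability at most $3Kp'=p/2$.

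Let $\mathcal{E}$ be the event that no iteration is bad and the stopping test never stops the algorithm. It remains to show that $\Prob(\mathcal{E})\le p/2$. Put $X_k=\max\{0,d_k-3J\gamma\}$, so that $0\le X_k\le2L\delta\le D$. On $\mathcal{E}$, a successful iteration has $d_k>J\gamma$, and an unsuccessful one has $d_k\le3J\gamma$. In both cases $G(x_k)-G(x_{k+1})\ge X_k$. Hence, on $\mathcal{E}$,
\begin{equation}\label{eq:sum}
\sum_{k<K}X_k\le G(x_0)-\flow\le F(x_0)+L\delta+\eta-\flow\le D .
\end{equation}

Let $Y_k=e^{-X_k/D}$ if iteration $k$ reaches the poll step and $\E[d_k\mid\mathcal{F}_k]\ge4J\gamma$, and let $Y_k=0$ otherwise. The first case is determined by $\mathcal{F}_k$, and in it $\E[X_k\mid\mathcal{F}_k]\ge J\gamma$. Since $e^{-\omega}\le1-\omega/2$ on $[0,1]$, we obtain $\E[Y_k\mid\mathcal{F}_k]\le e^{-J\gamma/(2D)}$. Therefore
\[
\E\prod_{k<K}Y_k\le e^{-KJ\gamma/(2D)}\le\frac p{2e}.
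\]
On $\mathcal{E}$ the product is at least $1/e$ by~\eqref{eq:sum}, so $\Prob(\mathcal{E})\le p/2$.

Finally, the algorithm makes at most $2K(T+m)$ calls. By~\eqref{eq:basic}, $J\gamma\ge\theta^2\delta\epsilon/24$ and $H/\gamma\le120\,\kappa(1+h/s)/\theta$. Each of $\Lambda$, $\ln(1/p')$ and $n^{-1}\ln|V|$ is $\mathcal{O}(\mathcal{L})$. Thus
\[
K=\mathcal{O}\Big(\frac{D\mathcal{L}}{\theta^2\delta\epsilon}\Big),\qquad
T=\mathcal{O}\Big(\frac{\kappa^2(n+s^{-2})W\mathcal{L}^2}{\theta^2}\Big),\qquad
m=\mathcal{O}\Big(\frac{\kappa^2\mathcal{L}}{\theta^4}\Big),
\]
and~\eqref{eq:cost} follows from~\eqref{eq:W}.
\end{proof}

Choosing $s$ in terms of $\tau$ gives explicit bounds. The second one covers the whole range of~\eqref{eq:old}.

\begin{corollary}\label{cor:upper}
Let Assumptions~\ref{as:oracle}, \ref{as:f} and~\ref{as:F} hold. The one-sided variant finds a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $1-p$ within the following numbers of calls.
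\begin{enumerate}
\item If $\tau\le\tau_0<1/2$, then, for a constant $C$ depending only on $\tau_0$,
\[
C\,P\ln^4(P/p)\,\exp\big(Cn\tau^2+C\tau\sqrt{n\ln P}\big).
\]
\item If $\tau\le1/4$, then, for an absolute constant $C$,
\[
C\,P\ln^3(P/p)\;1.16^{\,n}\,\exp\big(C\sqrt{n\ln(2\kappa)}\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
1. Fix $\theta$ with $2\tau_0<(1-\theta)^2$, and take $s=\max\{2\tau/(1-\theta)^2,\ (4n\ln P)^{-1/2}\}$. Then $s$ is bounded away from $1$, so $\sigma=\mathcal{O}(s)$. Moreover, $s^{-2}\le4n\ln P$, $\Lambda=\mathcal{O}(\ln P)$ and $\mathcal{L}=\mathcal{O}(\ln(P/p))$. Substitute in~\eqref{eq:cost} and use~\eqref{eq:W}.

2. Take $\theta=1/200$ and $s=0.506$. Then $(1-\theta)^2s>1/2$ and $(1-s^2)^{-1/2}<1.16$.
\end{proof}

\section{Lower bounds}

In this section we consider arbitrary randomized algorithms. Such an algorithm knows $f$ and all the constants of the problem, calls the oracle $\tilde y$ at adaptively chosen points, and may return any point of $\R^n$. It has no other access to the lower level.

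Replacing $F(x)$ by $F(\delta x)/(\delta\epsilon)$, we may assume in the proofs that $\delta=\epsilon=1$, so that $L=\kappa$ and $\eta=\tau$. We take $x_0=0$. To define an instance, it suffices to give an $L$-Lipschitz function $F\ge\flow$ and a Borel function $O$ with $|O-F|\le\eta$. Indeed, we can then take $Z=\R$ and
\[
f(x,y)=\max\{L_fy,\flow\},\qquad g(x,z)=\tfrac12\big(z-F(x)/L_f\big)^2,\qquad \tilde y(x)=O(x)/L_f .
\]
Assumptions~\ref{as:oracle}, \ref{as:f} and~\ref{as:F} hold, and a call at $x$ reveals only $O(x)$. In all the instances below, $F$ is convex and the lower level is scalar and strongly convex.

\subsection{Finite budgets}

We hide a random direction, as in~\cite{RL}. The hard functions belong to the spherical belt family that was introduced in~\cite{PPTG} for convex minimization. The new step is to locate their Goldstein stationary points precisely enough to obtain the sharp constant.

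\begin{theorem}\label{th:lower}
Let $n\ge2$, $\theta\in(0,1]$, $\kappa\ge20/\theta^2$, $D\ge4L\delta$, and
\[
\alpha=\min\Big\{\frac{\tau}{(1+\theta)^2},\ \frac{\theta^2}8\Big\}.
\]
For every algorithm making at most $N$ calls, there is an instance on which it returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at most $2(N+1)e^{-n\alpha^2/2}$.
\end{theorem}
\begin{proof}
Let $\lambda=1+\theta$ and $M=20/\theta^2$. For a unit vector $v$, define
\begin{gather*}
\phi_v(x)=\max\{\xi^\top x:\ \|\xi\|\le1,\ |\xi^\top v|\le\alpha\},\qquad
A_v=\{x:\ |v^\top x|\le\alpha\|x\|\},\\
F_v(x)=\max\{\lambda v^\top x,\ M(\phi_v(x)-\lambda)\},\qquad
F_0(x)=\max\{0,\ M(\|x\|-\lambda)\}.
\end{gather*}
The function $F_v$ is convex and $M$-Lipschitz, with $F_v(0)=0$ and $F_v\ge\flow:=-2M$. So the condition on $D$ in~\eqref{eq:notation} holds. Let $O_v=F_0$ on $A_v$, and $O_v=F_v$ elsewhere.

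\emph{The error is at most $\tau$.} Let $x\in A_v$, so that $\phi_v(x)=\|x\|$. If $\|x\|\le\lambda$, then $F_0(x)=0$ and $|F_v(x)|\le\lambda^2\alpha$. If $\|x\|>\lambda$, then $F_v(x)=\max\{\lambda v^\top x,F_0(x)\}$ and
\[
\lambda v^\top x\le\lambda^2\alpha+\lambda\alpha(\|x\|-\lambda)\le\lambda^2\alpha+F_0(x).
\]
Hence $|O_v-F_v|\le\lambda^2\alpha\le\tau$.

\emph{No point of $A_v$ is stationary.} Write $x\in A_v$ as $(v^\top x)v+\nu d$, where $\nu\ge0$ and $d$ is a unit vector orthogonal to $v$. We claim that
\begin{equation}\label{eq:sep}
\xi^\top(v+\theta d)\ge\lambda\qquad\text{for all }u\in B_1(x)\text{ and }\xi\in\partial F_v(u).
\end{equation}
The claim implies that all elements of $\partial_1F_v(x)$ have norm at least $\lambda/\sqrt{1+\theta^2}>1$. The gradient $\lambda v$ of the first branch satisfies~\eqref{eq:sep}. It remains to check the subgradients of the second branch, at points where that branch is active. Write $u=tv+z$ with $z\perp v$.

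Suppose that $\|z\|\le1+\theta/2$. From $|t|\le\alpha\|x\|+1\le\alpha(|t|+\|z\|+1)+1$ and $\alpha\le1/8$ we get $|t|\le2$. Then $\phi_v(u)\le\|z\|+\alpha|t|\le1+3\theta/4$, and
\[
M(\phi_v(u)-\lambda)\le-M\theta/4\le-5<\lambda t .
\]
So the second branch is not active.

Suppose now that $\|z\|>1+\theta/2$. Since $\|z-\nu d\|\le1$, we have $\nu>0$ and
\[
2\nu\,d^\top z\ge\|z\|^2-1+\nu^2\ge2\nu\sqrt{\|z\|^2-1}.
\]
Thus $d^\top z/\|z\|\ge\sqrt{1-\|z\|^{-2}}\ge\sqrt{\theta/2}$. The subgradients of $\phi_v$ at $u$ are the maximizers in its definition, and they have the form $\mu v+\sqrt{1-\mu^2}\,z/\|z\|$ with $|\mu|\le\alpha$. Every subgradient $\xi$ of the second branch therefore satisfies
\[
\xi^\top(v+\theta d)\ge M\Big(\theta\sqrt{1-\alpha^2}\sqrt{\theta/2}-\alpha\Big)\ge M\Big(\frac{\theta^2}2-\frac{\theta^2}8\Big)\ge\lambda .
\]
This proves~\eqref{eq:sep}.

\emph{The algorithm rarely leaves $A_v$.} Fix its random seed, and answer its calls with $F_0$. This produces at most $N+1$ points, including the output, and they do not depend on $v$. If they all lie in $A_v$, then the run against $O_v$ is identical and its output is not stationary. For $v$ uniform on the sphere and a fixed $x$, the spherical cap bound~\cite[Lemma 2.2]{Ball} gives $\Prob(x\notin A_v)\le2e^{-n\alpha^2/2}$. By a union bound, the success probability averaged over $v$ and the seed is at most $2(N+1)e^{-n\alpha^2/2}$. The same bound then holds for some $v$.
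\end{proof}

We can now compare the two sides. For given $n,L,D,\eta,\delta,\epsilon$, let $N^*$ be the least number of calls with which some algorithm returns a stationary point with probability at least $2/3$ on every instance.

\begin{corollary}\label{cor:sharp}
Let $n\ge2$ and $D\ge4L\delta$.
\begin{enumerate}
\item If $\kappa\ge20$ and $\tau\le\tau_0<1/2$, then, for a constant $C$ depending only on $\tau_0$,
\[
\tfrac13\,e^{n\tau^2/32}-1\le N^*\le CP^2e^{Cn\tau^2}.
\]
\item Along any sequence of parameters with $\kappa\to\infty$, $\kappa^2\tau\to0$ and $\ln P=o(n\tau^2)$,
\[
\ln N^*=(1+o(1))\,\frac{n\tau^2}2=(1+o(1))\,\frac n2\Big(\frac{L_f\varepsilon}{\delta\epsilon}\Big)^2 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
1. For the lower bound, apply Theorem~\ref{th:lower} with $\theta=1$, so that $\alpha=\tau/4$. For the upper bound, apply Corollary~\ref{cor:upper} with $p=1/3$, and use $C\tau\sqrt{n\ln P}\le\frac12\ln P+\frac12C^2n\tau^2$.

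2. The hypotheses imply $\tau\to0$ and $n\tau^2\to\infty$. Fix $\theta\in(0,1/2]$. The centered variant with $s=\tau/(1-\theta)^2$ and $p=1/3$ is eventually admissible. For this choice, $\sigma/s\to1$, eventually $s^{-2}\le n$, and both $\Lambda$ and $\mathcal{L}$ are $\mathcal{O}(\ln P)=o(n\tau^2)$. Theorem~\ref{th:lower} also applies eventually, with $\alpha=\tau/(1+\theta)^2$. Together with Theorem~\ref{th:main} and~\eqref{eq:W}, this gives
\[
\frac1{(1+\theta)^4}\le\liminf\frac{\ln N^*}{n\tau^2/2}\le\limsup\frac{\ln N^*}{n\tau^2/2}\le\frac1{(1-\theta)^4}.
\]
Now let $\theta\to0$.
\end{proof}

For example, point 2 applies to $\kappa=n^{1/10}$, $\tau=n^{-1/3}$ and $D=4L\delta$. It then gives $\ln N^*\sim n^{1/3}/2$.

\subsection{Unlimited budgets}

We finally show that the range $\tau<1/2$ of Theorem~\ref{th:main} cannot be extended past $1/2$. The proof gives many objectives that share one oracle, in such a way that no point is stationary for more than a few of them.

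\begin{theorem}\label{th:half}
For every $\tau>1/2$ and $p\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge2\sqrt{n_0}$ and $D\ge4L\delta$. For every algorithm, even one that knows the entire map $\tilde y$, there is an instance on which it returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at most $p$.
\end{theorem}
\begin{proof}
Choose $\omega\in(0,1]$ with $(1+\omega)(1+2\omega)\le2\tau$. Let $k_0=\lceil8/\omega^3\rceil$ and $n_0=\lceil k_0/p\rceil$. In this proof, subscripts on points denote coordinates, and $e_j$ is the $j$-th coordinate vector. Let $\psi(t)=\max\{(1+\omega)t,-\omega t\}$, and define
\[
O(x)=\sum_{i=1}^{n_0}\psi(x_i),\qquad
F_j(x)=O\big(x+(1+\omega)e_j\big)-\frac{1+\omega}2,\qquad j=1,\dots,n_0 .
\]
Since $\psi(t+1+\omega)-\psi(t)\in[-\omega(1+\omega),(1+\omega)^2]$, we have
\[
|F_j-O|\le(1+\omega)(1+2\omega)/2\le\tau .
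\]
Each $F_j$ is $2\sqrt{n_0}$-Lipschitz and bounded below by $\flow=-(1+\omega)/2$, and $F_j(0)-\flow\le4\le2\kappa$. All the pairs $(F_j,O)$ are therefore valid instances.

Fix $x$, and let $I=\{i\le n_0:\ x_i\le-\omega\}$. If $j\notin I$, then $u_j+1+\omega>0$ for every $u\in B_1(x)$. So every $\xi\in\partial_1F_j(x)$ has $\xi_j=1+\omega$, and $x$ is not stationary for $F_j$.

Suppose next that $|I|>k_0$. For any $j$, choose $I'\subset I\setminus\{j\}$ with $|I'|=k_0$. A point $u\in B_1(x)$ has at most $\omega^{-2}$ nonnegative coordinates in $I'$. Hence every $\xi\in\partial F_j(u)$ satisfies
\[
-\sum_{i\in I'}\xi_i\ge\omega k_0-\frac{1+2\omega}{\omega^2}\ge\frac58\,\omega k_0 .
\]
This inequality passes to convex combinations. All elements of $\partial_1F_j(x)$ thus have norm at least $\frac58\omega\sqrt{k_0}>1$, and again $x$ is not stationary for $F_j$.

So $x$ can be stationary for $F_j$ only if $j\in I$ and $|I|\le k_0$, which leaves at most $k_0$ indices. The law of the output does not depend on $j$. The success probability averaged over $j$ is therefore at most $k_0/n_0\le p$.
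\end{proof}

Let $n$ and $\kappa$ exceed an absolute constant, let $D\ge4L\delta$, and let the budget $N$ exceed a large constant times $P^4$. Point 1 of Corollary~\ref{cor:sharp} and Theorem~\ref{th:half} then show that the largest tolerable $\tau$ is $\Theta(\min\{1,\sqrt{(\ln N)/n}\})$. This is the precise meaning of~\eqref{eq:new}.

\section{Conclusion}

We have turned the asymptotic Goldstein guarantee of~\cite{DKRZ} into a trade-off between the lower-level accuracy and the number of lower-level solves, under the same assumptions on the problem. Up to a polynomial factor, the cost is $\exp(\Theta(n\tau^2))$ when $\tau$ is below and bounded away from $1/2$. The constant in the exponent is $1/2$ in the regime of Corollary~\ref{cor:sharp}, and the task is impossible in general for $\tau>1/2$.

We have not determined the constant in the exponent for fixed $\tau$, nor treated the boundary case $\tau=1/2$. Our scheme is designed to establish the oracle complexity, and we do not claim that it is practical. It remains open whether the same trade-off can be attained with an arithmetic cost polynomial in $n$ and in the number of calls.

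\end{document}
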